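# How Many Kernel Widths Does a Support Vector Machine Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rätsch, Onoda, and Müller conjectured that soft margin boosting of RBF networks outperforms the Support Vector Machine (SVM) because the SVM has only one kernel width. We determine what each additional width is worth.

We consider noisy problems in dimension $d$ with piecewise constant class probabilities, and the hinge loss SVM whose kernel is a weighted sum of $K$ Gaussians. Its worst-case excess error from $l$ patterns is $l^{-\beta+o(1)}$, where
$$\beta=\frac12\cdot\frac{1+q+\dots+q^{K-1}}{1+q+\dots+q^{K}},\qquad q=\frac d2 .$$
One explicit kernel attains this rate. The lower bound holds even if an oracle chooses the widths and weights, within polynomial ranges, after seeing both the distribution and the sample. Soft margin LP boosting of RBF networks attains the optimal exponent $1/2$. No fixed number of widths closes the gap. It vanishes as $K\to\infty$ for $d\le2$ and persists for $d\ge3$.

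**Keywords:** support vectors, soft margin, kernel width, boosting, multiscale data, lower bounds

## 1. Introduction

SVMs and ensembles of RBF networks are built from the same Gaussian units. The SVM fixes one width for the whole input space, whereas boosting may choose new widths at every step. Rätsch, Onoda, and Müller (2001) measured a small advantage for soft margin boosting on noisy benchmarks and conjectured that this difference is the cause. But an SVM can also be run with a sum of several Gaussian kernels (Lanckriet et al., 2004). How many does it need to catch up?

Existing theory does not decide this, even for one width. A tuned width is nearly optimal for regression with uniformly smooth targets (Eberts & Steinwart, 2013). For classification there are upper bounds with one width (Steinwart & Scovel, 2007; Hamm & Steinwart, 2021) and with a kernel chosen from a family (Wu, Ying, & Zhou, 2007). For problems like ours, the bound of Hamm and Steinwart has exponent $1/(d+2)$. It is also known that combining many scales gives thresholds on a line a large margin (Forster et al., 2003).

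The lower bounds for spatially inhomogeneous targets concern regression estimators that are *linear* in the labels (Donoho & Johnstone, 1998; Imaizumi & Fukumizu, 2022). The SVM is not linear, and only the sign of its output matters. Daniely, Linial, and Shalev-Shwartz (2014) do treat the hinge loss, but they bound approximation ratios in high dimension. Paccolat, Spigler, and Wyart (2020) give scaling arguments for noiseless problems. To our knowledge, the exact rate of the tuned Gaussian SVM on noisy multiscale problems was unknown, as was its dependence on the number of widths.

In Section 2 we state the result and develop a local analysis of the SVM solution. In Section 3 we show that an SVM with $K$ widths must either fit the noise or overlook one of $K+1$ scales. In Section 4 we prove the matching upper bound and compare it with boosting. We end with a short discussion.

## 2. Analysis of the SVM solution

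### 2.1. Algorithm

The input $x$ is uniform on the cube $[0,1)^d$, with opposite faces identified. The label is $y=\pm1$, and $m(x)=\mathbf E[y\mid x]$. The class $\mathcal P_s$ consists of the distributions such that

- $|m|\le 1/2$, and
- $m$ is constant on each of at most $s$ disjoint balls or slabs, and on the rest of the cube.

A slab is the part of the cube between two parallel hyperplanes. The excess error of $f$ over the Bayes rule is
$$\mathcal E(f)=\int |m|\,\mathrm I(\operatorname{sign}f\ne\operatorname{sign}m)\,dx .$$

Let $G_\sigma$ be the density of $N(0,\sigma^2I)$ on $\mathbb R^d$. Given widths $\sigma_1\le\dots\le\sigma_K$ and weights $\lambda_j>0$, write $G_j=G_{\sigma_j}$. The kernel is a sum of periodic Gaussians (cf. Lin & Brown, 2004),
$$\sum_{j=1}^K\frac{\lambda_j}{l}\sum_{z\in\mathbb Z^d}G_j(x-x'+z).$$
The regularization constant $C$ is absorbed in the weights. On a sample $Z=((x_a,y_a))_{a\le l}$, the SVM finds $f=b+f_1+\dots+f_K$ minimizing
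$$J_Z(f)=\frac12\sum_j\|f_j\|_j^2+\frac1l\sum_aL(y_af(x_a)),\qquad L(t)=(1-t)_+,$$
where
$$\|g\|_j^2=\lambda_j^{-1}\sum_{\omega\in2\pi\mathbb Z^d}e^{\sigma_j^2|\omega|^2/2}|\hat g(\omega)|^2 .$$

We extend functions and measures periodically to $\mathbb R^d$. The optimality conditions are
$$f_j=\lambda_jG_j*\nu,\qquad \nu=\frac1l\sum_a\alpha_ay_a\delta_{x_a},\qquad\sum_a\alpha_ay_a=0. \tag{1}$$
Here $\alpha_a\in[0,1]$, with $\alpha_a=1$ if $y_af(x_a)<1$ and $\alpha_a=0$ if $y_af(x_a)>1$. We write $F_i=b+\sum_{j\ge i}f_j$ and $\sigma_{K+1}=\infty$.

Fix an arbitrarily large $A$. A kernel is *admissible* if
$$h_0:=l^{-1/d+1/A}\le\sigma_j\le l^A,\qquad l^{-A}\le\lambda_j\le l^A .$$
Thus the widths exceed the typical distance between neighboring patterns, and all parameters are polynomially bounded.

### 2.2. What is a width worth?

The noise in a label average at scale $\sigma$ has size
$$n(\sigma)=(l\sigma^d)^{-1/2}.$$
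With $\beta$ as in the abstract, define
$$r_0=l^{-\beta},\qquad r_j=r_0/n(r_{j-1}),\quad j=1,\dots,K. \tag{2}$$
Taking logarithms shows that $r_K=1$. Moreover $\beta<\min(1/2,1/d)$, and each ratio $r_j/r_{j-1}$ is a positive power of $l$.

**Theorem 1.** *Fix $d,K,s$, a large $A$ and a small $\gamma>0$.*

*(a) There are distributions $P_l\in\mathcal P_{2K+2}$ such that, with probability tending to one, every SVM solution for every admissible kernel with $K$ widths satisfies $\mathcal E(f)\ge l^{-\beta-2\gamma}$.*

*(b) Let $\sigma_j=r_{j-1}$ and $\lambda_j=l^{-\gamma}/n(\sigma_j)$. Uniformly over $\mathcal P_s$, with probability tending to one, every SVM solution satisfies $\mathcal E(f)=O(l^{-\beta+3\gamma})$.*

*Table 1.* The exponent $\beta$. The last column is proved in Section 4.2.

| | $K=1$ | $K=2$ | $K=3$ | $K\to\infty$ | LP boosting |
|---|---|---|---|---|---|
| $d=1$ | 1/3 | 3/7 | 7/15 | 1/2 | 1/2 |
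| $d=2$ | 1/4 | 1/3 | 3/8 | 1/2 | 1/2 |
| $d=3$ | 1/5 | 5/19 | 19/65 | 1/3 | 1/2 |

The recursion has an informal explanation. Component $j$ multiplies a local label average by $\lambda_j$ until the output reaches $\pm1$. If it is to ignore noise, it must also ignore signals below $n(\sigma_j)$. Those are left to the next component, which blurs a boundary layer of thickness $\sigma_{j+1}$ at a cost of $\sigma_{j+1}n(\sigma_j)$. Equating these costs gives (2). For $d=1$ the same recursion governs batch sizes in batched bandits (Perchet et al., 2016).

### 2.3. Asymptotic conventions

The distribution, sample, kernel and evaluation points may depend on $l$ arbitrarily, so our estimates are uniform in them. We write

- $X\lesssim X'$ if $X\le l^{o(1)}X'$;
- $X\ll X'$ if $|X|\le l^{-c}X'$ for some $c>0$ and all large $l$.

A quantity is *negligible* if it is $O(l^{-c})$ for every $c$. Negligible terms are only ever multiplied by polynomially bounded factors, and we drop them.

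A *filter of scale $h$* is a function $T$ with $|\partial^\alpha T(x)|\lesssim h^{-d-|\alpha|}(1+|x|/h)^{-c}$ for all fixed $\alpha$ and $c$. A *window* of radius $R$ at $x_0$ is
$$w(x)=e^{-|x-x_0|^2/2R^2}.$$
It is negligible outside the ball $W$ of radius $R\log l$. Integrals containing a window run over $\mathbb R^d$, and all others over the cube.

By (1), removing the frequencies $|\omega|>(\log l)/\sigma_j$ changes $f_j$, its derivatives and its norm negligibly. Bernstein's inequality for trigonometric polynomials therefore gives
$$\|\nabla f_j\|_\infty\lesssim(1+\|f_j\|_\infty)/\sigma_j. \tag{3}$$

Put
$$Y^\pm=\frac1l\sum_{y_a=\pm1}\delta_{x_a},\qquad \xi^\pm=Y^\pm-\frac{1\pm m}{2}\,dx,$$
and let $Y=Y^+-Y^-$ and $\xi=Y-m\,dx$. A sample is *regular* if
$$|\xi^\pm(I)|\le(\log l)^2\sqrt{\max(|I|,1/l)/l}$$
for all axis-parallel boxes $I$ in the torus. By Bernstein's tail bound and a union bound over boxes with corners in $l^{-1}\mathbb Z^d$, regularity fails with negligible probability. For the rest of Section 2 the sample is regular and the kernel admissible.

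**Lemma 2.** *(a) If $T$ is a filter of scale $h\in[h_0,1]$, then $\|T*\xi\|_\infty\lesssim n(h)$.*

*(b) There is $c_0=c_0(A,d)>0$ with the following property. Let $|g|+h_0|\nabla g|\le U$. Let $w$ be a window of radius at least $h_0$, or the indicator of a box with sides at least $h_0$. Then $|\int wg\,d\xi^\pm|\lesssim l^{-c_0}U\int w$.*

**Proof:** For (a), divide space into cubes of side $h$ and integrate by parts once in each variable on each cube. Every sub-box has $\xi$-mass $\lesssim\sqrt{h^d/l}$ in absolute value, and the decay of $T$ makes the contributions summable. For (b), use boxes of side about $l^{-1/d+1/(2A)}$. On each of them, both the oscillation of the integrand and the error in the pattern counts are relatively polynomially small. □

### 2.4. Local analysis

We need to know what the SVM does in small regions, which contribute almost nothing to $J_Z$. The basic tool says that a Gaussian kernel remains positive after multiplication by a window. It is an inequality of Gårding type.

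**Lemma 3.** *Let $\pi$ be a periodic signed measure with polynomially bounded variation on the cube. Let $w$ have radius $R\gg\sigma$, and put $Q=\int w\,(G_\sigma*\pi)\,d\pi$. Up to negligible terms, $Q\ge0$ and*
$$\int w\,(G_\sigma*\pi)^2\lesssim Q,\qquad\Big(\int wg\,d\pi\Big)^2\lesssim Q\int wg^2$$
*for every polynomially bounded $g$ with spectrum in $|\omega|\le1/\sigma$.*

The proof is in Appendix A. Next we recover a single component from the output.

**Lemma 4.** *There is a filter $M_i$ of scale $\sigma_i$, with integral $\lambda_i/(\lambda_1+\dots+\lambda_i)$, such that $f_i=M_i*(f-F_{i+1})$ up to a negligible term.*

**Proof:** Let $\hat M_i$ be $\lambda_i\hat G_i/\sum_{j\le i}\lambda_j\hat G_j$ times a smooth cutoff that equals one for $|\omega|\le(\log l)/\sigma_i$ and vanishes beyond twice that radius. The identity follows from (1). The ratio is a soft-max function of the numbers $\log\lambda_j-\sigma_j^2|\omega|^2/2$, and the soft-max has bounded derivatives of every order. Hence $|\partial^\alpha\hat M_i|\lesssim\sigma_i^{|\alpha|}$, and Fourier inversion gives the filter bounds. □

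**Lemma 5.** *Let $\Gamma=\{m\ne-1/2\}$. Then $|b|+\sum_j\|f_j\|_\infty\lesssim1$ and $|b+1|\lesssim l^{-c_0}+|\Gamma|$. For a window at $x_0$ of radius $R\gg\sigma_i$,*
$$|f_i(x_0)|\lesssim\Big(\frac R{\sigma_i}\Big)^d\Big(l^{-c_0}+\sup_W|F_{i+1}+1|+R^{-d}\int_\Gamma w\Big). \tag{4}$$

The proof is in Appendix B. Our main inequality compares $f$ with a test function $g$ to which the response to the noise has been added.

**Lemma 6.** *Let $w$ have radius $R$ with $\sigma_i\ll R\lesssim\sigma_{i+1}$. Put $F=F_{i+1}$ and $\lambda=\max_{j\le i}\lambda_j$. Assume:*

1. *$Y=\mu\,dx+\zeta$, where $\mu$ is periodic, $\|\mu\|_\infty\lesssim1$, and $N=\sum_{j\le i}\lambda_jG_j*\zeta$ satisfies $\|N\|_\infty\le\eta$;*
2. *$g=g_0+g_1$ and $|g|\le1-\eta$, where $g_0\in[-1,1]$ is constant and $g_1$ has spectrum in $|\omega|\le1/\sigma_{j}$ for some $j\le i$.*

*Then there is $E\ge0$ such that*
$$\int w(f-1)_+\,dY^++E+\int w(g-f)\mu\ \lesssim\ \eta\int w|\mu|+\frac1\lambda\int w(F-g_0)^2+\frac1{\lambda_j}\int wg_1^2, \tag{5}$$
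$$\int w(f-F)^2\lesssim\lambda E+\eta^2R^d. \tag{6}$$

**Proof:** Since $|g+N|\le1$, the conditions on $\alpha_a$ give
$$(1-\alpha_a)\,y_a\,(f-g-N)(x_a)\ge(y_af(x_a)-1)_+ .$$
Put $\pi=\nu-\zeta$. Then $Y-\nu=\mu\,dx-\pi$ and $f-F-N=\sum_{j'\le i}\lambda_{j'}G_{j'}*\pi$. Summing over the patterns with weights $w(x_a)/l$ yields
$$\int w(f-1)_+\,dY^+\le\int w(f-g-N)\mu-2E-\int w(F-g)\,d\pi ,$$
where $2E=\sum_{j'\le i}\lambda_{j'}Q_{j'}$ and $Q_{j'}$ is the form of Lemma 3 for the width $\sigma_{j'}$.

Up to a negligible term, $F$ has frequencies $\lesssim1/R\ll1/\sigma_i$. Apply Lemma 3 to $F-g_0$ using the component of weight $\lambda$, and to $g_1$ using component $j$. By Young's inequality, $|\int w(F-g)\,d\pi|$ is at most $E$ plus $l^{o(1)}$ times the last two terms of (5). This proves (5). The first inequality of Lemma 3 gives (6). □

## 3. Few widths and overfitting

In this section we prove Theorem 1(a).

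### 3.1. A problem with $K+1$ scales

Take $\gamma<1/2-\beta$ and put $\varepsilon=l^{-\beta-\gamma}$, so that $\varepsilon\gg l^{-1/2}$. Define
$$\rho=l^{-\gamma/4},\qquad\rho_0=2\varepsilon,\qquad\rho_k=\rho\,r_k\ \ (1\le k\le K),\qquad\delta_k=\varepsilon/\rho_k .$$
Then $\rho_0\ll\dots\ll\rho_K=\rho\ll1$. By (2),
$$\delta_k=\rho^3n(r_{k-1})\ll\rho^2n(\rho_{k-1}),\qquad k=1,\dots,K. \tag{7}$$

For $k=0,\dots,K$, let $B_k$ be the slab of points whose first coordinate is within $\rho_k$ of $(k+1)/(2K+4)$. The distribution $P=P_l$ has

- $m=\delta_k$ on $B_k$;
- $m=-\delta_k$ on the translate of $B_k$ by half a period;
- $m=-1/2$ elsewhere.

Misclassifying any one slab costs $2\varepsilon$.

We will argue by contradiction along a sequence of kernels. Passing to a subsequence, we may assume that all $\log\sigma_j/\log l$ and $\log\lambda_j/\log l$ converge. Any two monomials in these parameters then satisfy either $X\ll X'$ or $X\gtrsim X'$.

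First, components much wider than a slab do not notice it.

**Lemma 7.** *On a regular sample, if $\sigma_i\gg\rho_k$, then $F_i+1\ll1$ on $B_k$ and on its translate.*

**Proof:** We have $|\Gamma|\ll1$, so $b+1\ll1$. Apply (4) for $j=K,\dots,i$, each time taking $R/\sigma_j$ to be a sufficiently small power of $l$.

If $\sigma_j\gtrsim1$, then $R^{-d}\int_\Gamma w\lesssim|\Gamma|$, so $f_j\ll1$ everywhere.

If $\sigma_j\ll1$, suppose that $F_{j+1}+1\ll1$ within a small fixed distance of the slab. Within half that distance, the windows meet no other slab up to negligible terms, and $R^{-d}\int_\Gamma w\lesssim\rho_k/\sigma_j\ll1$. Hence $f_j\ll1$ there. □

Next we exclude outputs that have the correct sign but are very small. This requires that the noise is really present. Place windows of radius $R=\rho_k/\log l$ on the middle hyperplane of each $B_k$, with centers on a lattice of spacing $R$. Call a sample *rich* if, for each such window and each $\sigma\in[h_0,R/\log^2l]$, there is a function $\varphi$ with spectrum in $|\omega|\le1/\sigma$ such that
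$$|\varphi|\le1,\qquad\int w\varphi\,d\xi\ge c_1R^dn(\sigma). \tag{8}$$
For a suitable $c_1>0$, richness fails with negligible probability (Appendix C).

**Lemma 8.** *Let the sample be regular and rich. Call the components with $\sigma_j\ll\rho_k$ narrow. Let $\lambda$ be their largest weight, or zero if there are none, and let $F$ be $f$ minus their sum. Then $\int_{B_k}|f|\gtrsim\rho_k$ in each of these cases:*

*(a) some narrow component $j'$ has $n(\sigma_{j'})\gg\delta_k+1/\lambda_{j'}$;*

*(b) $\lambda\delta_k\ll1$, and $F+1\ll1$ on $B_k$.*

**Proof:** Write $\delta=\delta_k$. By summing over the windows, it suffices to prove $\int w|f|\gtrsim R^d$ for each of them. This is clear if there is no narrow component. Suppose instead that $\int w|f|\ll R^d$ along a subsequence. Put $t=l^{-c}$ and $\eta=t^2$. Choose $c>0$ so small that $\eta$ dominates the finitely many ratios below that are $\ll1$ and do not involve $t$.

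Assume first that $\lambda_jn(\sigma_j)\ll1$ for all narrow $j$. Then we are in case (b). By Lemma 2(a), Lemma 6 applies with $\mu=m$ and $g=-1+\eta$. It gives $E\lesssim R^d(\delta+\eta^2/\lambda)$, and therefore
$$\int w(f-F)^2\lesssim(\lambda\delta+\eta^2)R^d\ll R^d .$$
Since $F+1\ll1$, this contradicts $\int w|f|\ll R^d$.

Otherwise, let $j$ be the first index with $\lambda_jn(\sigma_j)\gtrsim1$, and put $n=n(\sigma_j)$. Then
$$\delta\ll n,\qquad1/\lambda_j\lesssim n,\qquad(F+1-2t)^2/\lambda\lesssim t^2n\ \text{ on }B_k. \tag{9}$$
In case (a) this follows from $n\ge n(\sigma_{j'})\gg\delta+1/\lambda$. In case (b) it follows from $\delta\ll1/\lambda\lesssim n$ and $|F+1|\le t$.

Let $\Psi$ be an even filter of scale $\sigma_j$ with $\hat\Psi=1$ on $|\omega|\le(\log l)/\sigma_j$. Put
$$\mu=m+\Psi*\xi,\qquad\zeta=\xi-\Psi*\xi .$$
Then $|\mu|\lesssim n$ on $B_k$. Components before $j$ contribute $\ll1$ to $N$ by the choice of $j$, and the others contribute negligibly.

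Apply (5) with $g_0=-1+2t$ and $g_1=t\varphi$, where $\varphi$ satisfies (8) for $\sigma_j$. Convolution with $\Psi$ changes $wg$ negligibly, so
$$\Big|\int w(g-f)\mu-t\int w\varphi\,d\xi\Big|\lesssim R^d\big(\delta+n(R)+t^2n\big)\lesssim t^2nR^d .$$
The left side of (5) is thus $\gtrsim tnR^d$. By (9), the right side is $\lesssim t^2nR^d$. This is a contradiction. □

### 3.2. Two nearly optimal solutions with opposite signs

Suppose that Theorem 1(a) fails along a subsequence. Divide the admissible parameters into polynomially many cells, in each of which every parameter varies by a factor of at most $1+l^{-2}$. Given a cell, let $\mathcal A$ be the set of regular and rich samples on which some kernel of the cell has a solution with $\mathcal E(f)<l^{-\gamma}\varepsilon$. For one cell, $\mathcal A$ has probability at least $l^{-O(1)}$. Fix this cell, and pass to a subsequence as in Section 3.1.

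We need not distinguish between the kernels of the cell. After the negligible truncation of Section 2.3, every function compared below has components of norm $\lesssim1$ with frequencies at most $2(\log l)/\sigma_j$. On such functions the objectives of all these kernels agree to within $1/l$.

Let $\tilde P$ and $\tilde{\mathcal A}$ be the translates of $P$ and $\mathcal A$ by half a period. Under $\tilde P$ the signs of all slabs are reversed, and the total variation distance from $P$ is $O(\varepsilon)$.

Draw $Z$ from $P$. Its Hamming distance from $\mathcal A$ is zero with probability at least $l^{-O(1)}$. By the bounded differences inequality, this distance has mean $O(\sqrt{l\log l})$ and exceeds $\varepsilon l$ with negligible probability. The same holds for $\tilde P$ and $\tilde{\mathcal A}$. Now couple the samples from $P$ and $\tilde P$. Except with negligible probability, $Z$ is regular and differs in $O(\varepsilon l)$ patterns from some $S\in\mathcal A$ and from some $\tilde S\in\tilde{\mathcal A}$.

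Let $f$ and $\tilde f$ be the accurate solutions for $S$ and $\tilde S$. For every $k$,
$$f\ge0\ge\tilde f\quad\text{on }B_k,\text{ outside a set of volume}\ll\rho_k. \tag{10}$$
Both functions are $\lesssim1$ in absolute value. Exchanging the two samples therefore shows that $J_S(\tilde f)-J_S(f)\lesssim\varepsilon$, as in the stability argument of Bousquet and Elisseeff (2002).

By (1), every perturbation $g$, consisting of a constant and components $g_j$, satisfies
$$J_S(f+g)-J_S(f)=\frac12\sum_j\|g_j\|_j^2+\frac1l\sum_aD_a(g(x_a)). \tag{11}$$
Here
$$D_a(u)=L\big(y_a(f(x_a)+u)\big)-L\big(y_af(x_a)\big)+\alpha_ay_au$$
is convex and non-negative, with $D_a(0)=0$. For $\Delta=\tilde f-f$ we conclude that
$$\sum_j\|\Delta_j\|_j^2+\frac1l\sum_aD_a(\Delta(x_a))\lesssim\varepsilon. \tag{12}$$

If a narrow component had a large weight, the SVM could switch cheaply between $f$ and $\tilde f$ from place to place. The next lemma shows that this would make its optimal value too sensitive to changes in the labels. The divergence computation in the proof is Ingster's mixture method (Ingster & Suslina, 2003).

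**Lemma 9.** *Under the assumption of this subsection, every component with $\sigma_i\lesssim\rho_{K-1}$ satisfies $\lambda_i\,\rho^2n(\sigma_i)\lesssim1$.*

**Proof:** Suppose not. Write $B=B_K$, $\delta=\delta_K$ and $n=n(\sigma_i)$. Together with (7), the supposition gives $\rho^2n\gg\delta+1/\lambda_i$. Lemma 8(a) then yields
$$\int_B|f|\gtrsim\rho. \tag{13}$$
Let $\kappa=l^c$ and $p=\rho n/\kappa^{d+1}$. Choose $c>0$ so small that $\kappa^2\sigma_i\ll\rho$ and
$$p\rho\gg\varepsilon+1/\lambda_i. \tag{14}$$

Divide $B$ into boxes with sides between $\kappa^2\sigma_i$ and $2\kappa^2\sigma_i$. Let $\tau(x)$ be constant on each box, taking independent values $\pm1$ with mean $\delta$. Form $Z'$ from $Z$ by overwriting each label in $B$ with $\tau(x_a)$, independently with probability $p$.

Let $U=l^{o(1)}$ bound all solutions on regular samples, and define
$$V(Z)=\inf\{J_Z(g):\|g\|_\infty\le U\}\in[0,1].$$
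We estimate $\mathbf EV(Z)-\mathbf EV(Z')$ in two incompatible ways.

*Step 1: the change is small.* Given $\tau$, the sample $Z'$ is i.i.d., with $m$ replaced by $\delta+p(\tau-\delta)$ on $B$. Let $\tau'$ be an independent copy of $\tau$. Bounding the Kullback–Leibler divergence by the logarithm of the second moment of the likelihood ratio, we get
$$\mathrm{KL}(Z'\|Z)\le\log\mathbf E\Big(1+\frac{p^2}{1-\delta^2}\int_B(\tau-\delta)(\tau'-\delta)\Big)^l\lesssim l^2p^4(\kappa^2\sigma_i)^d .$$
The last step uses $1+u\le e^u$ and Hoeffding's lemma for the independent, centered contributions of the boxes.

The function $V$ has bounded differences $(1+U)/l$. The transportation lemma (Boucheron, Lugosi, & Massart, 2013) therefore gives
$$|\mathbf EV(Z)-\mathbf EV(Z')|\le(1+U)\sqrt{\mathrm{KL}/2l}\lesssim p^2\kappa^d/n=p\rho/\kappa. \tag{15}$$

*Step 2: switching is cheap.* Let $\theta$ be the product Fejér mean, with frequencies up to $D=1/(\kappa\sigma_i)$ in each coordinate, of the indicator of $\{x\in B:\tau(x)=-1\}$. Then $0\le\theta\le1$. The boundary of this set has area $O(\rho/(\kappa^2\sigma_i))$, so $\theta$ differs from the indicator by $\lesssim\rho/\kappa$ in $L^1$. Put $g=f+\theta\Delta$, which satisfies $|g|\le U$.

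If $\sigma_j\lesssim\sigma_i$, we assign $\theta\Delta_j$ to component $j$. To bound its norm, let $T$ be the Fourier multiplier $e^{\sigma_j^2|\omega|^2/4}$. Then
$$T(\theta\Delta_j)=\sum_\alpha\frac{(-\sigma_j^2/2)^{|\alpha|}}{\alpha!}\,\partial^\alpha(T\theta)\,\partial^\alpha(T\Delta_j).$$
Bernstein's inequality, in $L^\infty$ for the first factor and in $L^2$ for the second, gives
$$\|\theta\Delta_j\|_j\le e^{d(\sigma_j^2D^2+\sigma_jD\log l)}\|\Delta_j\|_j\lesssim\|\Delta_j\|_j .$$

The rest of $\theta\Delta$ comes from the offset and the widths $\gg\sigma_i$. It is $\lesssim1$ in absolute value and has frequencies below $1/\sigma_i$. We assign it to component $i$, where its squared norm is $\lesssim1/\lambda_i$.

Finally, $D_a(\theta u)\le D_a(u)$ for $0\le\theta\le1$. Since $Z$ and $S$ differ in $O(\varepsilon l)$ patterns, (11) and (12) give
$$J_Z(g)-V(Z)\lesssim\varepsilon+1/\lambda_i. \tag{16}$$

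*Step 3: switching pays.* Let $\psi(u)=(L(-u)-L(u))/2$, an odd function with slopes in $[1/2,1]$. Averaging over the overwritten labels,
$$\mathbf E[J_Z(g)-J_{Z'}(g)\mid Z,\tau]=\frac pl\sum_{x_a\in B}(\tau(x_a)-y_a)\,\psi(g(x_a)).$$
By (3) and Lemma 2(b), applied on each box, this equals $p\int_B(\tau-\delta)\psi(g)$ up to an error $\ll p\rho$. With another such error, we may replace $g$ by $f$ where $\tau=1$ and by $\tilde f$ where $\tau=-1$. The average over $\tau$ is then
$$p\,\frac{1-\delta^2}2\int_B\big(\psi(f)-\psi(\tilde f)\big)\gtrsim p\rho,$$
by (10) and (13).

Since $V(Z')\le J_{Z'}(g)$, the estimates (14) and (16) imply $\mathbf EV(Z)-\mathbf EV(Z')\gtrsim p\rho$. The exceptional samples $Z$ contribute negligibly. This contradicts (15). □

### 3.3. Counting the widths

**Proof of Theorem 1(a):** The $K+1$ ranges
$$\sigma\lesssim\rho_0,\qquad\rho_{k-1}\ll\sigma\lesssim\rho_k\quad(k=1,\dots,K)$$
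are disjoint. One of them, say the one ending at $\rho_k$, contains none of the $K$ widths.

The offset and the widths above this range form functions $F$ and $\tilde F$. By Lemma 7, $F+1\ll1$ and $\tilde F+1\ll1$ on $B_k$.

Every width below the range has $\sigma_j\lesssim\rho_{k-1}$; there are none if $k=0$. By Lemma 9 and (7), these components satisfy $\lambda_j\delta_k\ll1$. Hence (12) gives
$$\int\Delta_j^2\le\lambda_j\|\Delta_j\|_j^2\lesssim\lambda_j\varepsilon\ll\rho_k .$$

It follows that $\int_{B_k}|f-\tilde f|\ll\rho_k$. By (10), also $\int_{B_k}|f|\ll\rho_k$. This contradicts Lemma 8(b). □

## 4. Improvements using several widths

### 4.1. A kernel that attains the bound

For the kernel of Theorem 1(b), Eq. (2) gives $\lambda_j=l^{-\gamma}r_j/r_0$. Both the widths and the weights increase polynomially with $j$, and $\|\lambda_jG_j*\xi\|_\infty\lesssim l^{-\gamma}$. We show that one component brings the output to the correct margin and that the narrower components leave it there.

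**Proof of Theorem 1(b):** Let the sample be regular. Consider one of the at most $s+1$ regions on which $m$ is a constant $\delta$. By symmetry assume $\delta>0$.

If $\lambda_K\delta<l^\gamma$, the whole region costs at most $\delta\le l^{2\gamma}r_0$. Otherwise let $j$ be the first index with $\lambda_j\delta\ge l^\gamma$. We claim that $f-1\ll1$ at all points of the region farther than $l^\gamma\sigma_j$ from its boundary and from the faces of the cube.

The claim implies the theorem, because the remaining points cost $O(\delta l^\gamma\sigma_j)$. For $j=1$ this is $O(l^\gamma r_0)$. For $j>1$ it is
$$O(l^{2\gamma}\sigma_j/\lambda_{j-1})=O(l^{3\gamma}r_0).$$

To prove the claim, we show that $F_i-1\ll1$ successively for $i=j,j-1,\dots,1$. Each step gives up a boundary layer of thickness $\ll l^\gamma\sigma_j$.

In step $i$, choose $\eta=l^{-c}$ with $0<c<\min(\gamma,c_0)$. If $i<j$, take $c$ so small that $|F_{i+1}-1|\le\eta$ on the set retained so far. Then let $R=\kappa\sigma_i$, where $\kappa\ll l^\gamma$ is a positive power of $l$ so small that $R\ll\sigma_{i+1}$ and $\kappa^d\eta\ll1$. Take a window at $x_0$ whose ball $W$ lies in the retained set.

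Apply Lemma 6 with $\mu=m$ and $g=1-\eta$. Since $3\delta/(1+\delta)\le1$, we may multiply the first term of (5) by this factor. By Lemma 2(b), that term is then at least
$$\tfrac32\delta\int w(f-1)_+-\delta\eta R^d .$$
Consequently,
$$\delta\int w|f-1|+E\lesssim R^d\big(\delta\eta+\eta^2/\lambda_i\big). \tag{17}$$
For $i=j$ we used $|F_{i+1}|\lesssim1$ and $1/\lambda_j\le\delta\eta$. For $i<j$ we used $|F_{i+1}-1|\le\eta$.

If $\lambda_i\delta\ge1$, then (17) and $|f|\lesssim1$ give
$$\int w(f-1)^2\lesssim\eta R^d. \tag{18}$$
If $\lambda_i\delta<1$, then $i<j$ and (17) gives $\lambda_iE\lesssim\eta R^d$. In this case (18) follows from (6).

By Lemma 4,
$$F_i-1=M_i*(f-1)+\big[(F_{i+1}-1)-M_i*(F_{i+1}-1)\big].$$
At $x_0$, the first term is $\lesssim\sqrt{\kappa^d\eta}$ in absolute value, by (18) and the Cauchy–Schwarz inequality. By (3) and the value of $\int M_i$, the bracket is $\lesssim\lambda_{i-1}/\lambda_i+\sigma_i/\sigma_{i+1}$ in absolute value, where $\lambda_0=0$. Both bounds are $\ll1$. This completes the induction, and $F_1=f$. □

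### 4.2. Linear programming and the connection to boosting

Consider the soft margin linear program of Rätsch et al. (2001, Eq. (22)), solved over an entire base class as in Demiriz, Bennett, and Shawe-Taylor (2002). It seeks a vote $f=\sum_tb_th_t$ that minimizes
$$\frac{\log l}{\sqrt l}\,\|\mathbf b\|_1+\frac1l\sum_aL(y_af(x_a)). \tag{19}$$
The following benchmark rests on standard arguments (cf. Koltchinskii & Panchenko, 2002).

**Proposition 10.** *Let the base hypotheses be either*

*(a) the signs of ordinary RBF nets with two centers, or*

*(b) for $d=1$, single periodic Gaussian units of all centers and widths, scaled to height $\pm1$.*

*Uniformly over $\mathcal P_s$, with probability tending to one, every vote within $1/l$ of the optimum of (19) has $\mathcal E(f)=O(l^{-1/2}\log^2l)$.*

**Proof:** In (a) the hypotheses describe balls, half-spaces and their complements, which form a VC class. In (b) they have uniformly bounded variation. Both classes have Rademacher complexity $O(l^{-1/2})$.

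Use contraction, bounded differences and a union bound over dyadic values of $\|\mathbf b\|_1$. With probability tending to one, the empirical and expected hinge losses differ by at most $(1+\|\mathbf b\|_1)l^{-1/2}\log l$ for all votes with $\|\mathbf b\|_1\le l$. Comparison with $\mathbf b=0$ shows that $f$ is such a vote.

The excess error is at most the excess hinge risk (Zhang, 2004), and $g=\operatorname{sign}m$ minimizes the hinge risk. Thus every vote $f^*$ with $\|\mathbf b^*\|_1\le l$ gives
$$\mathcal E(f)\le\int|f^*-g|+O\big((1+\|\mathbf b^*\|_1)\,l^{-1/2}\log l\big).$$

In (a), take $f^*=g$, which has $\|\mathbf b^*\|_1=O(s)$.

In (b), take $f^*=G_{1/l}*g$, so that $\int|f^*-g|=O(s/l)$. Each difference
$$G_\sigma*g-G_{2\sigma}*g=G_\sigma*(g-G_{\sqrt3\sigma}*g)$$
is a mixture of units of total weight $O(s)$. Telescoping up to $\sigma\approx1$ gives total weight $O(s\log l)$, and finite votes approximate this mixture uniformly. □

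No method can have an exponent above $1/2$, because the constant functions $m=\pm l^{-1/2}$ cannot be distinguished reliably from $l$ patterns.

*Note 11.* In case (b), boosting and the SVM combine exactly the same units under the same loss. They differ in the norm and in the number of widths. Since $\beta\to1/2$ for $d=1$, the number of widths accounts for the whole difference in exponent. In case (a), boosting also benefits from the sharp edges of thresholded networks.

## 5. Conclusion

We have found the exact polynomial rate of the soft margin SVM with $K$ Gaussian widths on noisy piecewise constant problems. For one width, no tuning within the admissible range improves the exponent $1/(d+2)$. Each further width gives a polynomial gain, and one fixed kernel realizes it for the whole class. The gain comes from the saturation of the hinge loss, which lets narrow components correct strong local errors without disturbing what wide components have learned from weak signals.

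On the line, this establishes the mechanism conjectured by Rätsch, Onoda, and Müller. For $d\ge3$ the exponent stays below $1/d$ for every $K$, so additional widths alone do not match boosted RBF classifiers.

The result leaves the factors $l^{o(1)}$ undetermined. It does not cover super-polynomial weights, or widths below the spacing of the patterns, where a component can act as a ridge term (Haas et al., 2023). It is also a worst-case statement, and does not show that this mechanism caused the differences observed on any particular benchmark.

## Appendix

### A. Proof of Lemma 3

**Proof:** Take $x_0=0$ and write $H_u=G_{\sqrt u}$. With $c=R^2/(R^2+u)$, completing the square gives
$$H_u(x-x')\,w(x')=c^{d/2}\,w(x)^c\,H_{cu}(cx-x').$$
Choose $u$ such that $u+cu=\sigma^2$, and put $v=H_{cu}*\pi$. Then $G_\sigma*\pi=H_u*v$, and
$$Q=c^{d/2}\int w(x)^cv(x)v(cx)\,dx=c^{d/2}\int_{\mathbb R^d}\Phi(x)\Phi(cx)\,dx,$$
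where $\Phi=w^{c/(1+c^2)}v$.

Up to negligible terms, $\Phi$ and its gradient live in $|x|\le2R\log l$, and the spectrum of $\Phi$ lies in $|\omega|\le2(\log l)/\sigma$. Since $1-c\le\sigma^2/R^2$,
$$\|\Phi(c\,\cdot)-\Phi\|_2\lesssim(1-c)\,\big\||x|\,|\nabla\Phi|\big\|_2\lesssim\frac\sigma R\,\|\Phi\|_2 .$$
Using $\sigma\ll R$ and $2c/(1+c^2)\le1$, we obtain
$$Q\ge\tfrac12\|\Phi\|_2^2\ge\tfrac12\int wv^2 .$$

Now let $T$ be any filter of scale $\sigma$. Its mass beyond the distance $R/\log l$ is negligible. Over shorter distances, $w$ changes by a bounded factor on $W$. Therefore
$$\int w\,(T*v)^2\lesssim\int(|T|*w)\,v^2\lesssim\int wv^2\lesssim Q .$$
Taking $T=H_u$ proves the first inequality.

For the second, choose an even filter $T$ with $\hat T\hat H_{cu}=1$ on $|\omega|\le2/\sigma$. The part of $wg$ outside this band is negligible, so $\int wg\,d\pi=\int wg\,(T*v)$. The Cauchy–Schwarz inequality finishes the proof. □

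### B. Proof of Lemma 5

**Proof:** Put $U=1+|b|+\sum_j\|f_j\|_\infty$. Convexity of the loss gives
$$L(y_af(x_a))-L(-y_a)\le-\alpha_ay_a\big(f(x_a)+1\big). \tag{20}$$
Since $|m|\le1/2$, a direct computation shows that for all real $t$,
$$\mathbf E[L(yt)-L(-y)\mid x]\ge\tfrac14|t+1|-2\,\mathrm I(x\in\Gamma).$$
Sum (20) with weights $w(x_a)/l$. By (3) and Lemma 2(b),
$$\tfrac14\int w|f+1|\le2\int_\Gamma w-\int w(f+1)\,d\nu+l^{-c_0+o(1)}U\int w. \tag{21}$$

First let $w$ be the indicator of the cube. By (1), $\int(f+1)\,d\nu=\sum_j\|f_j\|_j^2\ge0$ and $b=\int f$. Hence
$$|b+1|\lesssim|\Gamma|+l^{-c_0}U .$$

Next let $w$ be a window with $R\gg\sigma_i$. Lemma 3 gives $\int wf_j\,d\nu\ge0$ for $j\le i$, and regularity gives $\int w\,d|\nu|\lesssim R^d$. Therefore
$$-\int w(f+1)\,d\nu\lesssim R^d\sup_W|F_{i+1}+1| .$$
By Lemma 4, $|f_i(x_0)|\lesssim\sigma_i^{-d}\int w|f-F_{i+1}|$. Together with (21), this proves (4) with $l^{-c_0}U$ in place of $l^{-c_0}$.

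The ratio $R/\sigma_i$ may be an arbitrarily small power of $l$. Downward induction on $i$ thus gives $\|f_i\|_\infty\lesssim1+l^{-c_0}U$ for every $i$. It follows that $U\lesssim1+l^{-c_0}U$, so $U\lesssim1$, and all three assertions follow. □

### C. Samples are rich

**Proof:** It suffices to treat dyadic $\sigma$. Fix a nonzero real Schwartz function $\phi$ with spectrum in the unit ball and $\sum_{z\in\mathbb Z^d}|\phi(x-z)|\le1$. For $z\in\mathbb Z^d$ with $|z|\le R/\sigma$, put $\phi_z(x)=\phi((x-x_0)/\sigma-z)$. The largest value of $\int w\varphi\,d\xi$ over the functions $\varphi=\sum_z\pm\phi_z$ is
$$X=\sum_z\Big|\int w\phi_z\,d\xi\Big| .$$

Each integral is an average of $l$ independent, centered, bounded variables whose variance is of order $\sigma^d$. Since $l\sigma^d\ge1$, comparing second and fourth moments shows that its expected absolute value is of order $\sqrt{\sigma^d/l}$. Hence $\mathbf EX\ge cR^dn(\sigma)$.

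The variable $X$ is the supremum of an empirical process over uniformly bounded functions with variances at most $v=O(R^d)$. For such a supremum, Talagrand's (1996) inequality gives
$$\mathbf P(X\le\tfrac12\mathbf EX)\le C\exp\Big(-c\,\frac{l(\mathbf EX)^2}{v+\mathbf EX}\Big)\le Ce^{-c'(R/\sigma)^d}.$$
This is negligible for $\sigma=O(R/\log^2l)$, and there are only polynomially many windows and dyadic scales. □
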